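# Identifiability of Probabilistic JIVE with Partially Shared Structure and Missing Data Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In studies with several data types, some variation is shared by only a subset of the datasets, and some pairs of datasets may never be measured on the same subject. Probabilistic Joint and Individual Variation Explained (ProJIVE) is a Gaussian model for shared and individual variation. Murden et al. (2026) described all ProJIVE parameters that give the same distribution, for two completely observed datasets with isotropic errors. We solve this problem for any number of datasets, unknown partially shared structure, arbitrary error covariance within datasets, and any pattern of blocks missing completely at random. Our rank condition reduces to theirs for two datasets. The sharing structure is identifiable. The loadings are determined up to rotations, nonsingular transformations on bipartite subgraphs, and explicit exchanges between components, which we call leaks. We derive necessary and sufficient conditions for identifiability and an algorithm that recovers the structure from one linear system.

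## 1 Introduction

Data integration asks which variation is common to several datasets and which belongs to only one. Inter-battery factor analysis (Tucker, 1958) and JIVE (Lock et al., 2013) answer this question with low-rank decompositions. Murden et al. (2026) recently gave JIVE a Gaussian likelihood, called ProJIVE. Their main theorem lists all parameters that produce a given distribution when there are two datasets with isotropic errors. They also propose a model with partially shared components, but do not study its identifiability.

This manuscript gives the corresponding list for the partially shared model. Several results for related models are available. Li and Jung (2017) give sufficient conditions for identifying joint and individual factors, and Stanton et al. (2024) prove generic identifiability with diagonal errors and known ranks. For partially shared structure, Gaynanova and Li (2019) and Prothero et al. (2024) study uniqueness of the decomposition of a noise-free signal. Hasija et al. (2020) recover the sharing pattern when the covariances within and between datasets can be diagonalized together. Sturma et al. (2025) give sufficient graphical conditions for a known loading pattern with diagonal errors. Cui and Xu (2026) give a necessary and sufficient condition for a known block structure. For missing blocks, Vinci (2024) treats an ordinary factor model observed on overlapping sets of variables. Li et al. (2026) use pairwise observations in a nonlinear model to recover the total shared part of a dataset, up to an invertible map.

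To our knowledge, the set of equivalent parameters has not been described when the sharing pattern is unknown, errors are correlated within datasets, and blocks are missing. This setting contains an indeterminacy with no counterpart for two datasets: two components that are each identifiable alone can fail to be identifiable together. We determine exactly when this happens, using the graph that records which datasets are observed together.

Section 2 presents the model, the identifiability theorems, and the algorithm. Section 3 gives examples, and Section 4 discusses limitations. The Supporting Information after the references contains the proofs.

## 2 Methods

### 2.1 The original ProJIVE theorem

For subject $i$ and dataset $k=1,2$, ProJIVE sets $x_{ik}=W_{Jk}z_i+W_{Ik}b_{ik}+\epsilon_{ik}\in\mathbb R^{p_k}$, with independent standard normal scores and errors $N(0,\sigma_k^2I)$. It assumes that $W_{Jk}$ has full column rank and that $\operatorname{rank}[W_{Jk},W_{Ik}]<p_k$.

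Theorem 1 of Murden et al. (2026) shows that the error variances are identifiable. The equivalent joint loadings are $W_{J1}T$ and $W_{J2}T^{-\top}$, where $T$ is any nonsingular matrix that leaves both individual covariances positive semidefinite.

### 2.2 Partially shared structure and missing blocks

Let $K\ge2$. Each subject is observed on a subset of the $K$ datasets, chosen independently of the data and the parameters. Every dataset is observed with positive probability. Let $G$ be the graph on $\{1,\dots,K\}$ in which $k\sim l$ when datasets $k\ne l$ are observed together with positive probability. Complete data correspond to the complete graph.

A *support* is a set $S$ of at least two datasets whose induced subgraph $G[S]$ is connected. Let $r_S\ge0$ be the number of components shared by exactly the datasets in $S$. The model is
$$
x_{ik}=\sum_{S\ni k}W_{Sk}z_{iS}+W_{Ik}b_{ik}+\epsilon_{ik},\qquad W_{Sk}\in\mathbb R^{p_k\times r_S}.\tag{1}
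$$
The scores are standard normal, $\epsilon_{ik}\sim N(0,D_k)$, and all scores and errors are independent. The matrix $D_k$ is positive definite but need not be diagonal.

Requiring connected supports loses no observable distribution. A score on a disconnected set can be replaced by independent copies on its connected pieces, and single datasets are absorbed into the individual term.

Put $\Psi_k=W_{Ik}W_{Ik}^\top+D_k$ and $W_k=[W_{Sk}]_{S\ni k}$, and let $d_k$ be the number of columns of $W_k$. We write $M[S,U]$ for the block of a matrix $M$ indexed by supports $S$ and $U$. Let $E_{kl}$ be the $d_k\times d_l$ matrix with $E_{kl}[S,S]=I$ for $S\ni k,l$ and all other blocks zero. For $\Phi=\{r_S,W_{Sk},\Psi_k\}$, the distribution $f_\Phi$ of the observed data determines, and is determined by,
$$
C_{kk}=W_kW_k^\top+\Psi_k\quad(\text{all }k),\qquad C_{kl}=W_kE_{kl}W_l^\top\quad(k\sim l).\tag{2}
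$$

We use the following rank condition.

**(R)** *For each $k$ and any neighbors $l,m$ of $k$, possibly equal, the matrix $[W_{Sk}: k\in S,\ S\cap\{l,m\}\ne\emptyset]$ has full column rank.*

Condition (R) holds if every $W_k$ has full column rank, but it is much weaker. With complete data and one component for every pair of datasets, it can hold with $p_k=2$ although $d_k=K-1$. It does not restrict the individual loadings. Section 3.3 shows that the case $l\ne m$ cannot be omitted.

### 2.3 Connections with previous results

(i) *Two datasets.* Here (R) is the assumption that $W_{J1}$ and $W_{J2}$ have full column rank. The nonsingular indeterminacy is classical in inter-battery factor analysis (Browne, 1979).

(ii) *A single support.* With complete data and no partial sharing, (1) is multiple-battery factor analysis (Browne, 1980). The use of three blocks to reduce the indeterminacy to a rotation goes back to Anderson and Rubin (1956). Odd cycles play this role in one-factor models with correlated errors (Stanghellini, 1997; Vicard, 2000). Our contribution concerns the interaction of different supports.

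(iii) *Known structure.* Cui and Xu (2026) compare parameters with the same known loading pattern and the same complete noise-free signal. We assume neither. They allow correlated factors, which we do not, so neither result contains the other.

### 2.4 Model identifiability

Call a support $S$ *bipartite* if $G[S]$ has no odd cycle, and name its two sides $S^+$ and $S^-$.

**Definition.** Let $S\ne U$ be supports. A *leak from $S$ to $U$* is an ordered pair $H=(H^+,H^-)$ of nonempty sets such that

- $H^+$ and $H^-$ are the two sides of a bipartite connected component of $G[S\cap U]$;
- no vertex of $H^+$ has a neighbor in $U\setminus S$;
- no vertex of $H^-$ has a neighbor in $S\setminus U$.

Its reverse $\bar H=(H^-,H^+)$ is a leak from $U$ to $S$. Given $S$, $U$ and $k$, at most one leak from $S$ to $U$ has $k\in H^+$.

**Theorem 1.** *Let $K$ and $G$ be arbitrary, and let $\Phi$ and $\Phi^*$ satisfy (R), with possibly different ranks. Then $f_\Phi=f_{\Phi^*}$ if and only if the following hold.*

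1. *$r_S^*=r_S$ for every support $S$.*

2. *$W_k^*=W_kT_k$ for every $k$, where $T_k=\exp(X_k)\Delta_k$ and the factors have the following form.*

   *(a) $\Delta_k$ is block diagonal. If $S$ is not bipartite, then $\Delta_k[S,S]=Q_S$ for all $k\in S$, with $Q_S$ orthogonal. If $S$ is bipartite, then $\Delta_k[S,S]$ equals $Q_S$ on $S^+$ and $Q_S^{-\top}$ on $S^-$, with $Q_S$ nonsingular.*

   *(b) Each leak $H$ from $S$ to $U$ carries an $r_S\times r_U$ matrix $L_H$, with $L_{\bar H}=-L_H^\top$. We have $X_k[S,U]=L_H$ for $k\in H^+$, and all other blocks of $X_k$ are zero.*

3. *$\Psi_k^*=\Psi_k+W_k(I-T_kT_k^\top)W_k^\top$ for every $k$.*

*The matrices $Q_S$ and $L_H$ are uniquely determined by $\Phi$ and $\Phi^*$. Every choice of them that makes all $\Psi_k^*$ positive definite gives an equivalent parameter satisfying (R).*

The proof is in Appendix A. Item 1 says that the distribution determines which datasets share components and how many they share. Item 2(a) describes transformations within a support, and Item 2(b) describes all possible mixing between supports. An assumption on the errors only discards those choices for which Item 3 violates it.

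When the $\Psi_k$ are unrestricted, each equivalence class has dimension
$$
\sum_{S\text{ not bipartite}}\binom{r_S}{2}+\sum_{S\text{ bipartite}}r_S^2+\frac12\sum_{S\ne U}\nu_{SU}\,r_Sr_U,
$$
where $\nu_{SU}$ is the number of leaks from $S$ to $U$.

A complete graph has no leaks, because the definition would force $S=U$. Thus, **with complete data, loadings shared by three or more datasets are identifiable up to rotation, whatever the error covariances within datasets.** The nonsingular indeterminacy is confined to components shared by exactly two datasets.

For a general graph, call a quantity *identifiable* if it has the same value at all equivalent parameters satisfying (R).

**Theorem 2.** *Let the $\Psi_k$ range over all positive definite matrices. Suppose that $\Phi$ satisfies (R), $r_U>0$ and $k\in U$.*

1. *$\operatorname{Col}(W_{Uk})$ is identifiable if and only if no leak from a support of positive rank to $U$ has $k\in H^+$.*
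2. *$W_{Uk}W_{Uk}^\top$ is identifiable if and only if the condition in Item 1 holds and $U$ is not bipartite. The same criterion applies to the variance explained, $\|W_{Uk}\|_F^2$.*
3. *The condition in Item 2 holds for all values of the other ranks if and only if $k$ lies in a triangle of $G[U]$.*

Item 3 is a rule for study design. To protect the contribution of $U$ to dataset $k$ against unknown partial sharing, it is necessary and sufficient to observe all three pairs among $k$ and two other members of $U$.

We next return to isotropic errors. Say that $\Phi$ is *identifiable up to rotation* if every equivalent parameter in the model has all $L_H=0$ and all $Q_S$ orthogonal. Given symmetric $r_S\times r_S$ matrices $Y_S$ for the bipartite supports, let $Y_k$ be block diagonal, with block $\pm Y_S$ when $k\in S^\pm$ and zero blocks for the other supports containing $k$.

**Theorem 3.** *Consider the model in which (R) holds, $D_k=\sigma_k^2I$, and $\operatorname{rank}[W_k,W_{Ik}]<p_k$, with individual ranks unspecified. The $\sigma_k^2$ are identifiable. The equivalent parameters are those of Theorem 1 for which*
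$$
W_{Ik}W_{Ik}^\top+W_k(I-T_kT_k^\top)W_k^\top\succeq0\quad\text{for all }k,\tag{3}
$$
*and this matrix equals $W_{Ik}^*W_{Ik}^{*\top}$. Moreover:*

1. *If every $W_k$ has full column rank and $\operatorname{Col}(W_k)\cap\operatorname{Col}(W_{Ik})=\{0\}$, then $\Phi$ is identifiable up to rotation, for every $G$.*

2. *Suppose there are no leaks between supports of positive rank, as with complete data. Then $\Phi$ fails to be identifiable up to rotation if and only if there are $Y_S$, not all zero, such that for every $k$,*
$$
u^\top Y_ku<0\quad\text{whenever }u\in W_k^\top\ker(W_{Ik}^\top)\text{ and }Y_ku\ne0.\tag{4}
$$

3. *In the setting of Item 2, the equivalent values of $\|W_{Uk}\|_F^2$ form a closed interval whose endpoints are the optimal values of two semidefinite programs.*

For $K=2$ with complete data, the only support is bipartite, and the first part of Theorem 3 is the theorem of Murden et al. (2026). Item 1 extends linear independence conditions of the kind used by Li and Jung (2017) and Gaynanova and Li (2019) to missing blocks. Items 2 and 3 allow arbitrary linear dependence between shared and individual loadings.

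So far the competing parameter has been required to satisfy (R). With complete data and loadings of full column rank, this can be replaced by a bound on its total number of shared components.

**Theorem 4.** *Let $G$ be complete, let every $W_k$ have full column rank, and put $r=\sum_Sr_S$. Let $\Lambda_k\in\mathbb R^{p_k\times q}$ be any matrices with $\Lambda_k\Lambda_l^\top=C_{kl}$ for all $k\ne l$. Then $q\ge r$. If $q=r$, then*
$$
\Lambda_k=\sum_{S\ni k}W_{Sk}\,\Delta_k[S,S]\,O_S,
$$
*where $\Delta_k$ is as in Theorem 1 and the $r_S\times r$ matrices $O_S$ stack to form an orthogonal matrix.*

Hence an exact fit with the fewest shared components has the true pattern of zeros after one rotation, although no zeros or rank conditions were imposed.

### 2.5 An algorithm for the sharing structure

There can be exponentially many supports, but they need not be enumerated. For each ordered pair $k\sim l$, let $F_{kl}$ be an unknown linear map from $\operatorname{Col}(C_{kl})$ to itself. Consider the homogeneous linear system
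$$
F_{kl}=F_{km}\ \text{ on }\operatorname{Col}(C_{kl})\cap\operatorname{Col}(C_{km}),\qquad F_{kl}C_{kl}=(F_{lk}C_{lk})^\top.\tag{5}
$$
It has at most $K\sum_kp_k^2$ unknowns. Draw one solution from a distribution with a density on the solution space. For $\lambda\in\mathbb C$, let $S(\lambda)$ be the set of $k$ such that $\lambda$ is an eigenvalue of some $F_{kl}$.

**Theorem 5.** *Under (R), the following hold with probability one.*

1. *Every nonempty $S(\lambda)$ is a support, and $r_S$ is the number of distinct $\lambda$ with $S(\lambda)=S$.*
2. *Suppose $U$ and $k$ satisfy the condition in Item 1 of Theorem 2, and let $l\in U$ be a neighbor of $k$. Then $\operatorname{Col}(W_{Uk})$ is spanned by the real and imaginary parts of the eigenvectors of $F_{kl}$ whose eigenvalues have $S(\lambda)=U$.*

The use of a random solution follows the random commutant method for simultaneous block diagonalization (Maehara and Murota, 2011).

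## 3 Examples

### 3.1 Components that are identifiable alone but not together

Let $G$ consist of the triangles $\{1,2,3\}$ and $\{4,5,6\}$ and the edge $3\sim4$. Take $S=\{1,2,3,4\}$ and $U=\{3,4,5,6\}$. Neither support is bipartite, so either alone has loadings identifiable up to rotation. However, $(\{3\},\{4\})$ is a leak from $S$ to $U$. It gives
$$
W_{U3}^*=W_{U3}+W_{S3}L,\qquad W_{S4}^*=W_{S4}-W_{U4}L^\top.
$$
The only observed cross-covariance involving $W_{U3}$ or $W_{S4}$ is $C_{34}$, where the two changes cancel. For small $L$, unrestricted $\Psi_3$ and $\Psi_4$ absorb the changes within datasets.

### 3.2 Isotropic errors with three datasets

Let $K=3$ and $p_k=3$, with complete data and one component for each pair. Read indices modulo 3. In dataset $k$, let the pair $\{k,k+1\}$ have loading $e_1$, let $\{k-1,k\}$ have loading $e_2$, and let $W_{Ik}=3e_1+2e_2$.

The individual loading is parallel to neither shared loading, so (3) prevents any one pair from being rescaled alone. Nevertheless, (4) holds with $Y_k=\operatorname{diag}(1,-1)$, because the relevant vectors $u$ are multiples of $(2,-3)^\top$. Indeed, the loadings $\sqrt2e_1$, $e_2/\sqrt2$ and $(4e_1+3e_2)/\sqrt2$ give the same distribution with the same ranks. Identifiability therefore cannot be checked one support at a time.

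### 3.3 The rank condition

Let $K=3$, $p_k=1$, $C_{kk}=3$ and $C_{kl}=1$. This covariance arises from one joint component with unit loadings and $\Psi_k=2$. It also arises from three pairwise components with unit loadings and $\Psi_k=1$. Both parameters satisfy the case $l=m$ of (R). That case alone therefore does not identify the structure.

## 4 Discussion

Under (R), Theorem 1 accounts for every indeterminacy of the shared loadings. Rotations are always present, nonsingular transformations require a bipartite support, and mixing between supports requires missing blocks. The proofs of necessity use only covariances, so they also apply to non-Gaussian scores and errors with finite variances.

The results have limitations. With both isotropic errors and leaks, (3) describes the equivalence class exactly, but our explicit condition for uniqueness is only sufficient. With diagonal errors and bounded individual ranks, Theorem 1 applies, but one must still decide which $\Psi_k^*$ admit the required factor decomposition. Finally, Theorem 5 concerns population covariances, and we have not studied its sampling error.

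# Supporting Information

## A Proof of Theorem 1

We glue changes of basis across neighbors, solve the resulting linear equations, and show that their solutions are triangular. Treating a matrix and its inverse transpose as separate unknowns is a standard device for systems of bilinear forms (Sergeichuk, 1988). Lemma 2 is analogous to the description of maps between quiver representations by Crawley-Boevey (1989). No result from those papers is needed.

For $k\sim l$, let $\mathcal V_{kl}=\operatorname{Col}(E_{kl})$. This is the coordinate subspace of $\mathbb R^{d_k}$ belonging to supports that contain $k$ and $l$. Every coordinate vector lies in some $\mathcal V_{kl}$, because supports are connected and have at least two elements.

Condition (R) says that $W_k$ is injective on each $\mathcal V_{kl}+\mathcal V_{km}$. In particular, $\operatorname{Col}(C_{kl})=W_k\mathcal V_{kl}$. Also, for any $M$ with columns in $\mathcal V_{kl}$ and rows in $\mathcal V_{lk}$,
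$$
W_kMW_l^\top=0\quad\Longrightarrow\quad M=0.\tag{A.1}
$$
Starred symbols refer to $\Phi^*$.

**Lemma 1.** *Let $\Phi,\Phi^*$ satisfy (R), and fix $k$. For $l\sim k$, let $F_l:\operatorname{Col}(C_{kl}^*)\to\operatorname{Col}(C_{kl})$ be linear maps, any two of which agree where both are defined. There is a unique $d_k\times d_k^*$ matrix $A$ such that*
$$
Av\in\mathcal V_{kl}\quad\text{and}\quad W_kAv=F_lW_k^*v\qquad(l\sim k,\ v\in\mathcal V_{kl}^*).
$$

*Proof.* For a coordinate vector $e\in\mathcal V_{kl}^*$, there is a unique $t_l\in\mathcal V_{kl}$ with $W_kt_l=F_lW_k^*e$. If also $e\in\mathcal V_{km}^*$, then $W_k(t_l-t_m)=0$, so $t_l=t_m$ by (R). Thus the assignment $Ae=t_l$ is both forced and consistent. Each $\mathcal V_{kl}^*$ is spanned by coordinate vectors, so the claim follows. ∎

**Lemma 2.** *Let $A_k,B_k$ be $d_k\times d_k^*$ matrices. The equations*
$$
A_kE_{kl}^*=E_{kl}B_l\quad\text{for all ordered pairs }k\sim l\tag{A.2}
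$$
*hold if and only if both of the following hold.*

*(a) $A_k[S,S]=B_l[S,S]$ whenever $k\sim l$ are in $S$.*

*(b) For $S\ne U$, there is a matrix $L_H$ for each leak $H$ from $S$ to $U$ such that $A_k[S,U]=L_H$ on $H^+$ and $B_k[S,U]=L_H$ on $H^-$. All other blocks $A_k[S,U]$ and $B_k[S,U]$ are zero.*

*Proof.* Fix $S,U$, and write $a_k=A_k[S,U]$ and $b_k=B_k[S,U]$ for $k\in S\cap U$. For $k\in S$ and $l\in U$, the $(S,U)$ block of the left side of (A.2) is $a_k$ if $k\in U$, and zero otherwise. That of the right side is $b_l$ if $l\in S$, and zero otherwise. The equations for this block are therefore:

- (i) $a_k=b_l$ for adjacent $k,l\in S\cap U$;
- (ii) $a_k=0$ if $k$ has a neighbor in $U\setminus S$;
- (iii) $b_l=0$ if $l$ has a neighbor in $S\setminus U$.

For $S=U$, this is (a). For $S\ne U$, the equations separate over the components of $G[S\cap U]$. There are three cases.

If the component is a single vertex, that vertex has neighbors in both $S\setminus U$ and $U\setminus S$, since $S$ and $U$ are supports. Both of its unknowns vanish.

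If the component contains an odd cycle, any two of its vertices are joined by walks of both parities. Then (i) makes all its unknowns equal. The component is a proper subset of $S$ or of $U$, so connectedness gives an edge from it to $S\setminus U$ or $U\setminus S$. The common value is zero by (ii) or (iii).

Otherwise the component is bipartite with two nonempty sides. For each of the two orderings $(H^+,H^-)$ of the sides, (i) says that the $a_k$ on $H^+$ and the $b_l$ on $H^-$ share one value. The two values are unrelated. By (ii) and (iii), such a value is free if $(H^+,H^-)$ is a leak, and is zero otherwise. ∎

**Lemma 3.** *For each $k$, the supports containing $k$ can be ordered so that $S$ precedes $U$ whenever a leak from $S$ to $U$ has $k\in H^+$. The order depends only on $G$ and $k$.*

*Proof.* Let $w_j(S)$ be the number of walks of length $j$ in $G[S]$ that start at $k$. Order the supports lexicographically by the sequences $\big((-1)^jw_j(S)\big)_{j\ge1}$, breaking ties arbitrarily.

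Let $H$ be a leak from $S$ to $U$ with $k\in H^+$. Since $S\ne U$ and both are connected, some walk from $k$ lies in exactly one of them. Let $j$ be the least length of such a walk. Then $w_i(S)=w_i(U)$ for $i<j$.

Consider any such walk $k_0,\dots,k_j$ of length $j$. By minimality, $k_0,\dots,k_{j-1}$ lie in $S\cap U$, so they alternate between $H^+$ and $H^-$. If $j$ is odd, then $k_{j-1}\in H^+$, which forces $k_j\in S\setminus U$. Hence $w_j(S)>w_j(U)$. If $j$ is even, then $k_{j-1}\in H^-$, which forces $k_j\in U\setminus S$. Hence $w_j(S)<w_j(U)$. In both cases $S$ precedes $U$. ∎

In this order, every $A_k$ in a solution of (A.2) is block upper triangular. Every $X_k$ of the form in Item 2(b) is strictly block upper triangular.

*Proof of Theorem 1.* Suppose $f_\Phi=f_{\Phi^*}$.

First, we prove Item 1. Lemma 1, applied to identity maps, gives $T_k$ with $W_k^*=W_kT_k$ and $T_k\mathcal V_{kl}^*\subseteq\mathcal V_{kl}$. Exchanging the parameters gives $T_k'$. The uniqueness in Lemma 1, applied to each parameter and itself, shows that $T_kT_k'=I$ and $T_k'T_k=I$. By (2) and (A.1),
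$$
T_kE_{kl}^*T_l^\top=E_{kl}\qquad(k\sim l).\tag{A.3}
$$
Thus $(A_k,B_k)=(T_k,T_k^{-\top})$ solves (A.2), and $T_k$ is block upper triangular. By symmetry, so is $T_k^{-1}$, in the same order. The diagonal blocks of their two products give
$$
T_k[S,S]\;(T_k^{-1})[S,S]=I_{r_S},\qquad (T_k^{-1})[S,S]\;T_k[S,S]=I_{r_S^*}.
$$
Hence $r_S=r_S^*$, and so $E_{kl}^*=E_{kl}$.

Next, we prove Item 2(a). Let $\Delta_k$ be the block diagonal part of $T_k$. Lemma 2(a) and the last display give $\Delta_k[S,S]=\Delta_l[S,S]^{-\top}$ for adjacent $k,l\in S$. Along any walk in $G[S]$, these blocks therefore alternate between a matrix $Q_S$ and $Q_S^{-\top}$. An odd cycle forces $Q_S=Q_S^{-\top}$. This is the stated form, and it implies $\Delta_kE_{kl}\Delta_l^\top=E_{kl}$.

We now prove Item 2(b). The matrix $N_k=T_k\Delta_k^{-1}$ is block upper triangular with identity diagonal blocks, and $N_kE_{kl}=E_{kl}N_l^{-\top}$. Consequently $(N_k-I)^jE_{kl}=E_{kl}(N_l^{-\top}-I)^j$ for all $j$. Define $X_k=\log N_k$ by the logarithmic series, which terminates. Then $X_k$ has zero diagonal blocks, and
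$$
X_kE_{kl}=E_{kl}\log(N_l^{-\top})=-E_{kl}X_l^\top.\tag{A.4}
$$
Apply Lemma 2(b) to $(X_k,-X_k^\top)$. It gives the stated blocks $L_H$ of $X_k$. For $l\in H^-$ it also gives $L_H=-X_l[U,S]^\top=-L_{\bar H}^\top$. Item 3 follows from $C_{kk}^*=C_{kk}$.

Conversely, choose any $Q_S$ and $L_H$ as in Item 2. By Lemma 2, (A.4) holds, so $\exp(X_k)E_{kl}\exp(X_l)^\top=E_{kl}$. Together with $\Delta_kE_{kl}\Delta_l^\top=E_{kl}$, this gives (A.3). The observed cross-covariances therefore agree, and Item 3 makes the diagonal blocks agree.

Finally, (A.3) gives $T_k\mathcal V_{kl}=\mathcal V_{kl}$, so $W_kT_k$ satisfies (R). It also shows, by Lemma 1, that $W_kT_k$ determines $T_k$. By Lemma 3, $\Delta_k$ is the block diagonal part of $T_k$, and $X_k=\log(T_k\Delta_k^{-1})$. This proves uniqueness. ∎

## B Proof of Theorem 2

Suppose no leak from a support of positive rank to $U$ has $k\in H^+$. Then block column $U$ of $X_k$ is zero, so every equivalent parameter has $W_{Uk}^*=W_{Uk}\Delta_k[U,U]$. The last factor is nonsingular, and it is orthogonal when $U$ is not bipartite. This proves sufficiency in Items 1 and 2.

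Suppose instead that $H$ is such a leak, from $S$. Take $L_H=tL$ and $L_{\bar H}=-tL^\top$ with $L\ne0$. Set all other leak matrices to zero and all $Q$'s to the identity. For small $t$, all matrices in Item 3 of Theorem 1 are positive definite, and
$$
W_{Uk}^*=W_{Uk}+tW_{Sk}L.
$$
Since $k$ has a neighbor in $S\cap U$, the matrix $[W_{Sk},W_{Uk}]$ has full column rank by (R). The column space therefore changes for $t\ne0$, and $\|W_{Uk}^*\|_F^2$ is a nonconstant polynomial in $t$. If $U$ is bipartite, changing only $Q_U$ to $cI$, with $c\ne1$ near 1, also changes this norm. This proves necessity.

For Item 3, suppose $k$ lies in a triangle of $G[U]$. Then $U$ is not bipartite. If a leak from $S$ to $U$ had $k\in H^+$, both other vertices of the triangle would lie in $S\cap U$. The component of $k$ would not be bipartite, a contradiction.

If $k$ lies in no such triangle, let $S$ consist of $k$ and its neighbors in $U$. Then $G[S]$ is a star. Either $S=U$, so that $U$ is bipartite, or $(\{k\},S\setminus\{k\})$ is a leak from $S$ to $U$. In the latter case the condition fails when $r_S>0$. ∎

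## C Proof of Theorem 3

As in Murden et al. (2026), $\sigma_k^2$ is the smallest eigenvalue of $C_{kk}$. Item 3 of Theorem 1 then says that the matrix in (3) is $W_{Ik}^*W_{Ik}^{*\top}$. Conversely, when (3) holds, any such factorization gives a parameter in the model, because $\operatorname{rank}[W_k^*,W_{Ik}^*]=\operatorname{rank}(C_{kk}-\sigma_k^2I)<p_k$.

*Item 1.* Choose $Z_k$ with $Z_kW_k=I$ and $Z_kW_{Ik}=0$. Multiplying (3) by $Z_k$ and $Z_k^\top$ gives $T_kT_k^\top\preceq I$. For bipartite $S$, both $Q_S$ and $Q_S^{-\top}$ occur as diagonal blocks of these contractions, so $Q_S$ is orthogonal. For every $S\ni k$ we now have
$$
(T_kT_k^\top)[S,S]=I+\sum_{U\ne S}T_k[S,U]\,T_k[S,U]^\top\preceq I.
$$
Hence $T_k=\Delta_k$ and $X_k=0$.

*Item 2.* Here $T_k=\Delta_k$. With $Y_S=\log(Q_SQ_S^\top)$, we have $T_kT_k^\top=\exp(Y_k)$, and (3) becomes
$$
y^\top W_k\{\exp(Y_k)-I\}W_k^\top y\le\|W_{Ik}^\top y\|^2\quad\text{for all }y.\tag{C.1}
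$$
Identifiability up to rotation fails exactly when a nonzero family $(Y_S)$ satisfies (C.1) for every $k$. Since $e^s-1>s$ for $s\ne0$, taking $y\in\ker(W_{Ik}^\top)$ shows that such a family satisfies (4).

Conversely, suppose (4) holds. We show that $(tY_S)$ satisfies (C.1) for small $t>0$. Fix $k$, and write $Y=Y_k$ and $\mathcal U=W_k^\top\ker(W_{Ik}^\top)$. The forms $-u^\top Yu$ and $\|Yu\|^2$ are well defined and positive definite on the quotient $\mathcal U/(\mathcal U\cap\ker Y)$. Thus $u^\top Yu\le-c\|Yu\|^2$ on $\mathcal U$ for some $c>0$.

Split $y$ into its orthogonal projections on $\ker(W_{Ik}^\top)$ and $\operatorname{Col}(W_{Ik})$. This gives $W_k^\top y=u+v$ with $u\in\mathcal U$ and $\|v\|^2\le c'\|W_{Ik}^\top y\|^2$, where $c'$ does not depend on $y$.

Let $t\|Y\|\le1$ and $t\le c/4$. Then $\exp(tY)-I\preceq tY+t^2Y^2$, and
$$
\begin{aligned}
(u+v)^\top(Y+tY^2)(u+v)
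&\le-(c-2t)\|Yu\|^2+2\|v\|\|Yu\|+3\|Y\|\|v\|^2\\
&\le(2/c+3\|Y\|)\|v\|^2.
\end{aligned}
$$
Hence (C.1) holds for $tY$ once also $tc'(2/c+3\|Y\|)\le1$. A sufficiently small $t$ works for all $k$.

*Item 3.* For bipartite $S$, put $P_S=Q_SQ_S^\top$. For each dataset $l$, define
$$
\Omega_l=W_{Il}W_{Il}^\top+\sum_{S\ni l\text{ bipartite}}W_{Sl}W_{Sl}^\top,\qquad \Gamma_l=[W_{Sl}]_{S:\,l\in S^-}.
$$
By a Schur complement, (3) is equivalent to the linear matrix inequalities
$$
\begin{pmatrix}
\Omega_l-\sum_{S:\,l\in S^+}W_{Sl}P_SW_{Sl}^\top&\Gamma_l\\
\Gamma_l^\top&\bigoplus_{S:\,l\in S^-}P_S
\end{pmatrix}\succeq0,\qquad l=1,\dots,K.
$$
Each $W_{Sl}$ has full column rank. The inequality at a vertex of $S^-$ therefore forces $P_S$ to be positive definite, and the one at a vertex of $S^+$ bounds it above. The feasible set is nonempty, compact and convex.

If $U$ is not bipartite, $\|W_{Uk}^*\|_F^2$ is constant. Otherwise, name the sides so that $k\in U^+$. Then $\|W_{Uk}^*\|_F^2=\operatorname{tr}(W_{Uk}P_UW_{Uk}^\top)$ is linear in $P_U$, which proves the claim. ∎

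## D Proof of Theorem 4

Index the shared components by $a=1,\dots,r$, with supports $S_a$. Let $Z_k$ be a left inverse of $W_k$, and let $v_{ak}\in\mathbb R^q$, for $S_a\ni k$, be the rows of $Z_k\Lambda_k$. By (2),
$$
\langle v_{ak},v_{bl}\rangle=\delta_{ab}\qquad(k\ne l).\tag{D.1}
$$

Order the datasets in any way. Let $\alpha(a)$ and $\beta(a)$ be the first and last elements of $S_a$. The matrix with entries $\langle v_{a,\alpha(a)},v_{b,\beta(b)}\rangle$ has unit diagonal. An off-diagonal entry can be nonzero only if $\alpha(a)=\beta(b)$, and then $\alpha(a)$ comes after $\alpha(b)$. After sorting the components by $\alpha$, this matrix is triangular. Hence the $r$ vectors $v_{b,\beta(b)}$ are linearly independent, and $q\ge r$.

Now let $q=r$. Placing $k$ first in the order shows that the rows of the $\Lambda_l$, $l\ne k$, span $\mathbb R^r$. Therefore $\operatorname{Col}(\Lambda_k)=\sum_{l\ne k}\operatorname{Col}(C_{kl})\subseteq\operatorname{Col}(W_k)$, and so $\Lambda_k=W_kZ_k\Lambda_k$.

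For $k\ne l$, let $\mathcal Z_{kl}$ be the orthogonal complement of all $v_{bm}$ with $m\notin\{k,l\}$. Place $k$ and $l$ first. Then $\beta(b)\notin\{k,l\}$ unless $S_b=\{k,l\}$, so $\dim\mathcal Z_{kl}\le r_{\{k,l\}}$. By (D.1), the families $(v_{bk})$ and $(v_{bl})$ with $S_b=\{k,l\}$ lie in $\mathcal Z_{kl}$ and are biorthogonal. Each is therefore a basis of $\mathcal Z_{kl}$.

If $S_a\ne\{k,l\}$, then every $v_{am}$ is orthogonal to $\mathcal Z_{kl}$. To see this, apply (D.1) to one of the two bases that comes from a dataset other than $m$.

If $|S_a|\ge3$ and $k,l\in S_a$, then (D.1) also gives $v_{ak}-v_{al}\in\mathcal Z_{kl}$. This difference is orthogonal to $\mathcal Z_{kl}$, so it is zero. Write $v_a$ for the common vector. By (D.1), the $v_a$ are orthonormal.

The $v_a$, together with orthonormal bases of the mutually orthogonal spaces $\mathcal Z_{kl}$, form the rows of an orthogonal matrix. Let $O_S$ be the rows belonging to $S$. For $|S|\ge3$, block row $S$ of $Z_k\Lambda_k$ is $O_S$. For $S=\{k,l\}$, the corresponding block rows in the two datasets are $Q_SO_S$ and $Q_S'O_S$, and (D.1) gives $Q_S'=Q_S^{-\top}$. Substituting into $\Lambda_k=W_kZ_k\Lambda_k$ completes the proof. ∎

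## E Proof of Theorem 5

By Lemma 1 with $\Phi^*=\Phi$, a solution of (5) determines matrices $A_k$, depending linearly on the solution, such that
$$
A_k\mathcal V_{kl}\subseteq\mathcal V_{kl},\qquad F_{kl}W_kv=W_kA_kv\quad(v\in\mathcal V_{kl}).
$$
By (A.1), the second equation of (5) becomes $A_kE_{kl}=E_{kl}A_l^\top$. Conversely, matrices satisfying this equation preserve each $\mathcal V_{kl}$, and by (R) the display defines a solution of (5).

Apply Lemmas 2 and 3 with $B_k=A_k^\top$. Each $A_k$ is block upper triangular, and $A_k[S,S]=A_l[S,S]^\top$ for adjacent $k,l\in S$. The characteristic polynomial $\chi_S$ of $A_k[S,S]$ is thus the same for all $k\in S$. The map $F_{kl}$ is similar to the restriction of $A_k$ to the coordinate subspace $\mathcal V_{kl}$. Its characteristic polynomial is therefore $\prod_{S\ni k,l}\chi_S$.

The discriminant of $\prod_S\chi_S$ is a polynomial on the solution space. It is not identically zero, because assigning a different real number to each shared component gives a solution with all $A_k$ diagonal. Hence, with probability one, all roots of $\prod_S\chi_S$ are distinct. A root of $\chi_S$ is then an eigenvalue of $F_{kl}$ exactly when $k,l\in S$. Every vertex of $S$ has a neighbor in $S$, and $\chi_S$ has degree $r_S$, so Item 1 follows.

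Under the condition of Item 2, Lemma 2(b) shows that block column $U$ of $A_k$ vanishes off the diagonal. Thus $\operatorname{Col}(W_{Uk})$ is invariant under $F_{kl}$, and the restriction has characteristic polynomial $\chi_U$. All eigenvalues of $F_{kl}$ are simple, so Item 2 follows. ∎
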